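\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cond}{Condition}
\newtheorem*{condA}{Condition A}
\newtheorem*{condB}{Condition B}

\title{A Short Proof of Posterior Contraction\\ in the Sparse Normal Means Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van der Pas, Salomond and Schmidt-Hieber gave conditions under which a normal scale mixture prior yields posterior contraction at the minimax rate over nearly black vectors. We give a short and self-contained proof of their theorem. It consists of two elementary estimates, one for the nonzero means and one for the zero means. Each combines a lower bound on the marginal density with a single truncation. Two of the original assumptions are never used: the uniform regular variation of the mixing density, and one of the two integral bounds on its tail. The theorem therefore holds for a larger class of priors, which contains the Dirichlet--Laplace prior. We also show that the remaining integral bound is necessary for the posterior risk at zero to be of minimax order.
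\end{abstract}

\section{Introduction}

The sparse normal means problem asks for the recovery of $\theta\in\mathbb{R}^n$ from data $X^n=(X_1,\ldots,X_n)$ of the form
\[
X_i=\theta_i+\varepsilon_i,\qquad i=1,\ldots,n,
\]
with independent $\mathcal N(0,1)$ errors, when at most $p_n=o(n)$ of the means differ from zero. Under squared error loss, the minimax risk is of order $p_n\log(n/p_n)$ \cite{Donoho1992}. A shrinkage prior is well suited to this problem if its entire posterior, and not only a point estimator, approaches the truth at that rate.

This property was established for spike-and-slab priors in \cite{Castillo2012}, for the horseshoe in \cite{vanderPas2014}, for a class of priors with polynomial tails in \cite{Ghosh2015}, and for the Dirichlet--Laplace prior, with signals of restricted size, in \cite{Bhattacharya2014}. Van der Pas, Salomond and Schmidt-Hieber \cite[Theorem 2.1]{PSS} then proved a general theorem for scale mixtures of normals, under three conditions on the mixing density. Subsequent work has dealt with multiple testing under these conditions \cite{Salomond2017}, with adaptation for the horseshoe \cite{vanderPas2017}, and with sharp constants for polynomial tails \cite{Song2020}.

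The proof in \cite{PSS} rests on six lemmas, and treats the bias and the posterior variance separately. For the nonzero means, a ratio of integrals is cut into three ranges. The middle range is cut again into a series of intervals, which are compared by means of a regular variation assumption. The analysis in \cite{Salomond2017} adapts this argument and keeps the assumption. We know of no earlier simplification of the proof of the general theorem.

Our proof has two steps, and both work directly with a posterior second moment. Put $b_n=\sqrt{\log(n/p_n)}$.
\begin{itemize}
\item \emph{Nonzero means.} A local variance $u$ shrinks an observation $x\ge b_n$ by the amount $x/(1+u)$. Its likelihood is at most $\exp(-\frac x2\cdot\frac{x}{1+u})$, while the marginal density is at least $\exp(-O(b_nx))$. Both exponents carry the factor $x$. Shrinkage by more than a fixed multiple of $b_n$ is therefore improbable, however large $x$ is. Values of the mixing density at different points are never compared, so no regularity is needed.
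\item \emph{Zero means.} The standard normal density is at most a constant times the marginal density. This cancels the denominator in Bayes' formula and leaves a bound that is linear in the prior. It then suffices to consider one normal component at a time.
\end{itemize}

Several ingredients come from earlier work. The separation of zero and nonzero means and the reduction to second moments are from \cite{vanderPas2014,PSS}. Lower bounds on the marginal density through variances in $[0,1]$ and variances of order $|x|$ occur in \cite{PSS}. So does a truncation followed by Fubini's theorem, which Lemma A.7 of that paper applies to one term of the variance and which we apply to the whole risk. Comparing the likelihood on a set with a lower bound on the marginal density is standard in Bayesian asymptotics \cite{Ghosal2000}. Jiang and Zhang \cite{Jiang2009} bound the squared shrinkage of the posterior mean, for any prior, by the logarithm of the inverse marginal density. Here that would give $O(b_n^2+|x|)$, which is not uniform in $x$. The main simplification in this paper is the observation that, for scale mixtures, one cut at a shrinkage of order $b_n$ gives the uniform bound.

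Section \ref{sec:main} contains the conditions, the theorem and a converse. Two examples follow in Section \ref{sec:examples}, and some closing remarks in Section \ref{sec:discussion}. The proofs are in Appendix \ref{sec:proofs}.

\emph{Notation.} We write $\ell_0[p_n]$ for the set of vectors in $\mathbb{R}^n$ with at most $p_n$ nonzero entries, $\|\cdot\|$ for the Euclidean norm, and $a\wedge b=\min\{a,b\}$. The $\mathcal N(0,v)$ density is $\phi_v$, and $\phi=\phi_1$. Constants, including those implicit in $\lesssim$, depend neither on $n$ nor on the true mean. Conditions and inequalities are understood to hold for all sufficiently large $n$.

\section{Main results}\label{sec:main}

The prior makes the pairs $(\theta_i,\sigma_i^2)$ independent, with
\begin{equation}\label{eq:prior}
\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2),\qquad \sigma_i^2\sim\pi,\qquad i=1,\ldots,n.
\end{equation}
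Here $\pi$ is a probability density on $[0,\infty)$ that may change with $n$. We denote the posterior by $\Pi(\cdot\mid X^n)$ and its mean by $\widehat\theta$. Throughout, $1\le p_n=o(n)$, so that
\[
b_n:=\sqrt{\log(n/p_n)}\to\infty,\qquad
s_n:=\frac{p_n}{n}\log(n/p_n)=b_n^2e^{-b_n^2}\to0 .
\]

The first condition keeps the tail of $\pi$ from being too light. It is all that we need for the nonzero means.

\begin{cond}\label{cond1}
For some constants $C'>0$, $K,b'\ge0$ and $u_*\ge1$,
\[
C'\pi(u)\ge\Big(\frac{p_n}{n}\Big)^Ke^{-b'u}\qquad\text{whenever } u\ge u_*.
\]
\end{cond}

This is the second half of Condition 1 in \cite{PSS}. The first half, which we omit, requires a factorization $\pi(u)=L_n(u)e^{-bu}$ in which $L_n(au)/L_n(u)$ stays bounded away from zero and infinity, uniformly in $n$, $a\in[1,2]$ and large $u$.

The next two conditions concern the zero means.

\begin{cond}\label{cond2}
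For some constant $c>0$, we have $\int_0^1\pi(u)\,du\ge c$.
\end{cond}

\begin{cond}\label{cond3}
For some constant $C$,
\[
\int_{s_n}^\infty\Big(u\wedge\frac{b_n^3}{\sqrt u}\Big)\pi(u)\,du\le Cs_n .
\]
\end{cond}

Condition \ref{cond2} is the same as in \cite{PSS}. Condition 3 of that paper has the additional nonnegative term $b_n\int_1^{b_n^2}u^{-1/2}\pi(u)\,du$ on the left. Each of our three conditions is thus implied by its namesake in \cite{PSS}. That paper also offers two alternatives to the pair of Conditions \ref{cond2} and \ref{cond3}, which we keep unchanged.

\begin{condA}
For some constant $C$, we have $\pi(u)\le C(p_n/n)\,b_n\,u^{-3/2}$ whenever $u\ge s_n$.
\end{condA}

\begin{condB}
For some constant $C$, we have $\int_{s_n}^\infty\pi(u)\,du\le Cp_n/n$.
\end{condB}

The following theorem contains all six assertions of \cite[Theorem 2.1]{PSS}.

\begin{thm}\label{thm:main}
Let $X^n\sim\mathcal N(\theta_0,I_n)$, let the prior be given by \eqref{eq:prior}, and let $p_n=o(n)$. Consider any of the following cases:
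\begin{enumerate}
\item[(i)] Condition \ref{cond1} holds, and $S=\{i:\theta_{0,i}\neq0\}$;
\item[(ii)] Conditions \ref{cond2} and \ref{cond3} hold (or Condition A, or Condition B), and $S=\{i:\theta_{0,i}=0\}$;
\item[(iii)] the conditions of both (i) and (ii) hold, and $S=\{1,\ldots,n\}$.
\end{enumerate}
Then, for every sequence $M_n\to\infty$,
\begin{equation}\label{eq:contraction}
\sup_{\theta_0\in\ell_0[p_n]}\E_{\theta_0}\Pi\Big(\theta:\sum_{i\in S}(\theta_i-\theta_{0,i})^2>M_np_n\log(n/p_n)\ \Big|\ X^n\Big)\to0,
\end{equation}
and
\begin{equation}\label{eq:mean}
\sup_{\theta_0\in\ell_0[p_n]}\E_{\theta_0}\sum_{i\in S}(\widehat\theta_i-\theta_{0,i})^2\lesssim p_n\log(n/p_n).
\end{equation}
\end{thm}

\subsection{Necessary conditions}

Theorem 2.2 of \cite{PSS} shows by an example that the bound on $\int_{s_n}^1u\pi(u)\,du$ cannot be relaxed. Our estimate for the zero means can be reversed, and this gives a converse for every prior of the form \eqref{eq:prior}. It concerns the posterior second moment rather than contraction in probability, and it plays no part in the proof of Theorem \ref{thm:main}.

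\begin{thm}\label{thm:necessary}
Let $X^n\sim\mathcal N(0,I_n)$ and $p_n=o(n)$, and let the prior \eqref{eq:prior} satisfy Condition \ref{cond2}. Then Condition \ref{cond3} is equivalent to
\[
\E_0\int\|\theta\|^2\,d\Pi(\theta\mid X^n)\lesssim p_n\log(n/p_n).
\]
\end{thm}

\section{Examples}\label{sec:examples}

All priors that satisfy the conditions of \cite{PSS} remain covered. We give two examples of what the weaker conditions add. In both we use that
\begin{equation}\label{eq:moment}
\int_0^\infty u\pi(u)\,du\lesssim s_n
\end{equation}
implies Condition \ref{cond3} and, by Markov's inequality, Condition \ref{cond2}.

\subsection{The normal-gamma prior}

Let $\pi(u)=\beta^\tau u^{\tau-1}e^{-\beta u}/\Gamma(\tau)$, as in \cite{Griffin2010}. Take $\beta>0$ fixed and $(p_n/n)^K\lesssim\tau\lesssim s_n$ for some $K$. The upper limit on $\tau$ is larger by a factor $b_n$ than in \cite[Section 3.4]{PSS}.

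\emph{Condition 1:} For $\tau\le1$ we have $1/\Gamma(\tau)\ge\tau$. Hence $\pi(u)\ge(\beta\wedge1)\tau e^{-(\beta+1)u}$ for $u\ge1$.

\emph{Conditions 2 and 3:} The mean of $\pi$ is $\tau/\beta$, so \eqref{eq:moment} holds. \qed

\subsection{The Dirichlet--Laplace prior}

Under this prior, $\theta_i$ is Laplace with scale $\psi_i$, and the $\psi_i$ are independent gamma variables with shape $a$ and rate $1/2$ \cite[Equation (10)]{Bhattacharya2014}. Equivalently, \eqref{eq:prior} holds with $\sigma_i^2$ exponential with mean $2\psi_i^2$, given $\psi_i$. Take $(p_n/n)^K\lesssim a\lesssim s_n$ for some $K$.

\emph{Condition 1:} By the above bound on the gamma density,
\[
\pi(u)\ge\tfrac18e^{-u/2}\,\mathbb P(1\le\psi_1\le2)\gtrsim ae^{-u/2}.
\]

\emph{Conditions 2 and 3:} The mean of $\pi$ is $2\E\psi_1^2=8a(a+1)$, so \eqref{eq:moment} holds. \qed

For instance, Theorem \ref{thm:main} applies with $a=1/n$ whenever $p_n\le n^{1-\delta}$ for a fixed $\delta>0$. Theorem 3.1 of \cite{Bhattacharya2014} has a constant in place of $M_n$, but it assumes $\|\theta_0\|^2\le p_n\log^4n$. Here the size of the signal is unrestricted.

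\section{Discussion}\label{sec:discussion}

The proof uses lower bounds on the prior mass of only two kinds of intervals of variances: $[0,1]$ for the noise, and $[|x|,|x|+1]$ for a large observation $x$. The way the mass is spread within these intervals is irrelevant, which explains why regular variation can be dropped. The only upper bound needed is Condition \ref{cond3}, and by Theorem \ref{thm:necessary} no argument through the posterior second moment can do with less. Like the original theorem, ours concerns a deterministic mixing density and gives the order of the risk. It does not address the sharp constant or the coverage of credible sets.

\appendix

\section{Proofs}\label{sec:proofs}

We first fix notation and dispose of Conditions A and B. We then prove the theorems, and finish with the two estimates on which Theorem \ref{thm:main} rests, Lemmas \ref{lem:nonzero} and \ref{lem:zero}. We take $n$ so large that $b_n\ge1$ and $s_n\le1$.

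The posterior is a product over the coordinates, so we consider a single triple $(\sigma^2,\theta,X)$. The marginal density of $X$ is
\[
f(x)=\int_0^\infty\phi_{1+u}(x)\pi(u)\,du .
\]
By Bayes' formula and normal conjugacy,
\begin{equation}\label{eq:posterior}
\Pi(\sigma^2\in du\mid x)=\frac{\phi_{1+u}(x)\pi(u)}{f(x)}\,du,
\qquad
\theta\mid x,\,\sigma^2=u\ \sim\ \mathcal N\Big(\frac{ux}{1+u},\frac{u}{1+u}\Big).
\end{equation}
We write $\E[\,\cdot\mid x]$ for the posterior expectation given $X=x$, and $\E_t$ for the expectation over $X\sim\mathcal N(t,1)$. From \eqref{eq:posterior},
\begin{equation}\label{eq:second}
f(x)\,\E[\theta^2\mid x]=\int_0^\infty g(x,u)\phi_{1+u}(x)\pi(u)\,du,
\qquad
g(x,u):=\frac{u}{1+u}+\frac{u^2x^2}{(1+u)^2}.
\end{equation}
The quantity to be bounded is the posterior risk
\[
r_n(t):=\E_t\,\E[(\theta-t)^2\mid X].
\]

\begin{lem}\label{lem:AB}
Each of Conditions A and B implies Conditions \ref{cond2} and \ref{cond3}.
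\end{lem}

\begin{proof}
In both cases $\int_1^\infty\pi(u)\,du\le2Cs_n\to0$, which gives Condition \ref{cond2}. Under Condition A, the integral in Condition \ref{cond3} is at most
\[
\frac{Cs_n}{b_n}\Big(\int_0^{b_n^2}u^{-1/2}\,du+b_n^3\int_{b_n^2}^\infty u^{-2}\,du\Big)=3Cs_n .
\]
Under Condition B it is at most $Cs_n$, because $u\wedge(b_n^3/\sqrt u)\le b_n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are at most $p_n$ nonzero means, and under Condition \ref{cond1} each has posterior risk $\lesssim b_n^2$, by Lemma \ref{lem:nonzero}. There are at most $n$ zero means, and under the conditions in (ii) each has posterior risk $\lesssim s_n$, by Lemmas \ref{lem:AB} and \ref{lem:zero}. Since $p_nb_n^2=ns_n=p_n\log(n/p_n)$, in all three cases
\[
\E_{\theta_0}\int\sum_{i\in S}(\theta_i-\theta_{0,i})^2\,d\Pi(\theta\mid X^n)
=\sum_{i\in S}r_n(\theta_{0,i})\lesssim p_n\log(n/p_n),
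\]
uniformly over $\theta_0\in\ell_0[p_n]$. Markov's inequality gives \eqref{eq:contraction}, and Jensen's inequality gives \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
The bound in the theorem says that $r_n(0)\lesssim s_n$, so one direction is Lemma \ref{lem:zero}. Conversely, assume this bound. The function $h=\log(f/\phi)$ is even, and $h(0)\le0$. Differentiating $f$ under the integral gives Tweedie's formula $h'(x)=\E[\theta\mid x]$, so that $\int(h')^2\phi\le r_n(0)$. By the Cauchy--Schwarz inequality, for $|x|\le b_n$,
\[
h(x)\le\int_0^{b_n}|h'|\le\Big(\frac{b_n\,r_n(0)}{\phi(b_n)}\Big)^{1/2}
\lesssim\big(b_n^3e^{-b_n^2/2}\big)^{1/2}\lesssim1 .
\]
Thus $\phi\gtrsim f$ on $[-b_n,b_n]$, and \eqref{eq:second} yields
\[
s_n\gtrsim r_n(0)\gtrsim\int_0^\infty\Big(\int_{-b_n}^{b_n}g(x,u)\phi_{1+u}(x)\,dx\Big)\pi(u)\,du .
\]
Substitute $x=y\sqrt{1+u}$. For $|y|\le1$ we have $g=u(1+uy^2)/(1+u)\ge uy^2$. The inner integral is therefore $\gtrsim u\,(1\wedge b_n/\sqrt{1+u})^3\gtrsim u\wedge(b_n^3/\sqrt u)$, and Condition \ref{cond3} follows.
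\end{proof}

\begin{lem}[Nonzero means]\label{lem:nonzero}
Under Condition \ref{cond1}, $\sup_{t\in\mathbb R}r_n(t)\lesssim b_n^2$.
\end{lem}

\begin{proof}
Let $T=|x|/(1+\sigma^2)$ be the amount of shrinkage. By \eqref{eq:posterior}, $\E[(\theta-x)^2\mid x]\le1+\E[T^2\mid x]$. Since $(\theta-t)^2\le2(\theta-X)^2+2(X-t)^2$, we get
\[
r_n(t)\le4+2\sup_{x}\E[T^2\mid x].
\]
If $|x|\le b_n$, then $T^2\le b_n^2$. By symmetry it remains to treat $x\ge b_n$, and we may assume that $b_n\ge u_*$. Put $D=K+2b'+2$.

For $u\in[x,x+1]$ we have $x^2/(1+u)\le x$ and $1+u\le2e^x$, so $\phi_{1+u}(x)\ge e^{-x}/4$. Integrating over this interval, and using Condition \ref{cond1} and $1\le b_n\le x$, we obtain
\[
f(x)\ge\frac{1}{4C'}\,e^{-x-Kb_n^2-b'(x+1)}\ge\frac{1}{4C'}\,e^{-(D-1)b_nx}.
\]
On the other hand, if $x/(1+u)>2Db_n$, then
\[
\phi_{1+u}(x)\le\exp\Big(-\frac x2\cdot\frac{x}{1+u}\Big)\le e^{-Db_nx}.
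\]
As $\pi$ has total mass one, \eqref{eq:posterior} gives $\Pi(T>2Db_n\mid x)\le4C'e^{-b_nx}\le4C'e^{-x}$. Finally $T\le x$, so
\[
\E[T^2\mid x]\le4D^2b_n^2+4C'x^2e^{-x}\le4D^2b_n^2+4C'.\qedhere
\]
\end{proof}

\begin{lem}[Zero means]\label{lem:zero}
Under Conditions \ref{cond2} and \ref{cond3}, $r_n(0)\lesssim s_n$.
\end{lem}

\begin{proof}
We split $r_n(0)=\int\E[\theta^2\mid x]\phi(x)\,dx$ at $|x|=2b_n$. Since $g(x,u)\le1+x^2$, the range $|x|>2b_n$ contributes at most
\[
e^{-b_n^2}\int_{\mathbb R}(1+x^2)e^{x^2/4}\phi(x)\,dx\lesssim s_n .
\]

For $u\le1$ we have $\phi_{1+u}\ge\phi/\sqrt2$, so Condition \ref{cond2} gives $\phi\le(\sqrt2/c)f$. By \eqref{eq:second} and Fubini's theorem, the range $|x|\le2b_n$ therefore contributes at most
\[
\frac{\sqrt2}{c}\int_0^\infty G(u)\pi(u)\,du,
\qquad
G(u):=\int_{-2b_n}^{2b_n}g(x,u)\phi_{1+u}(x)\,dx .
\]
Extending the integral to $\mathbb R$ shows that $G(u)\le(u+u^2)/(1+u)=u$. Using instead $g\le5b_n^2$ and $\phi_{1+u}\le1/\sqrt u$ shows that $G(u)\le20b_n^3/\sqrt u$. Hence, by Condition \ref{cond3},
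\[
\int_0^\infty G(u)\pi(u)\,du
\le s_n+20\int_{s_n}^\infty\Big(u\wedge\frac{b_n^3}{\sqrt u}\Big)\pi(u)\,du
\le(1+20C)s_n .\qedhere
\]
\end{proof}

\end{document}
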